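# COMPRESSED SENSING WITH CORRUPTED PARTICIPANTS: THE TWO COSTS ADD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study nonadaptive recovery of $n$-dimensional signals with at most $d$ corrupted entries and at most $k$ nonzero real entries, $1\le d,k\le n/2$, where any measurement that includes a corrupted entry is lost. Wang, Xu and Calderbank showed that $O(d\max(d,k)\log n)$ random 0-1 measurements suffice. We prove that $O(d^2\log n+k\log n/\log(k+1))$ suffice, which is optimal for 0-1 matrices when $k\ge d^2\log(d+1)$. More generally, the optimal number has the order of the group testing optimum plus $k\log n/\log(k+1)$, for all $k$ and all $d$ outside a set with $O(\log(x+1))$ members in each interval $[x,2x)$. For polynomial-time recovery, $O(d^2\log n+k\log(n/k))$ measurements suffice. In both random designs, $O(dh)$ further measurements correct $h$ arbitrary errors.

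**Index Terms**—compressed sensing, group testing, disjunct matrices, network tomography, corruptions.

## 1. INTRODUCTION

Compressed sensing (CS) [1, 2] recovers a $k$-sparse vector in $\mathbb R^n$ from $O(k\log(n/k))$ linear measurements. In network tomography the vector lists link delays and a measurement adds the delays along a path [3], so the measurement matrix is 0-1. If no efficient decoder is required, the optimal number of 0-1 measurements is $\Theta(k\log n/\log(k+1))$, as shown by Bshouty and Mazzawi [4]. Locating $d$ failed links from lost probes is instead a group testing (GT) problem, for which $O(d^2\log n)$ measurements suffice [5].

Wang, Xu and Calderbank [6] introduced the joint problem, in which a path through a failed link reports only a failure and any other path reports its delay. Their main result [6, Theorem 2] is that $O(d\max(d,k)\log n)$ random measurements suffice for $d\ge1$. We know of no later improvement. In the range $k\gg d$ that they emphasize, this is $d$ times the cost of CS.

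The known guarantees for $\ell_1$-minimization with Bernoulli matrices do not remove this factor. For a constant fraction of the rows to survive, the density $p$ of ones must be $O(1/d)$. The bounds of Kueng and Jung [7] and of Jeong, Li, Plan and Yılmaz [8] then ask for at least $k\log(n/k)/p$ rows. The expander arguments of [6] and of Abdalla [9] need $p=O(1/k)$, and a union bound over the failed links then costs $dk\log n$ rows.

We show that the costs of GT and CS add. Our main result (Theorem 1) gives the additive upper bound, and Corollary 1 gives the ranges in which it meets the lower bound. In particular, for $k\ge d^2\log(d+1)$ the corruptions cost only a constant factor, and the bound of [6] improves by a factor of order $d\log(k+1)$. We also prove an additive bound for the polynomial-time decoder of [6] (Theorem 2), and we treat erroneous measurements in Section 4. As in [6], any subset of entries may be measured. Our constructions are random, and we do not give an efficient decoder for the smaller count of Theorem 1.

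## 2. PROBLEM FORMULATION

We use the model of [6]. Throughout, $1\le d,k\le n/2$, logarithms are natural, and $c,C$ denote positive absolute constants that may change between statements.

A signal is a vector $\mathbf x\in(\mathbb R\cup\{\infty\})^n$, and its infinite entries are its *corruptions*. For $M\in\{0,1\}^{m\times n}$, the entry $(M\mathbf x)_i$ is the sum of the $x_j$ with $M_{ij}=1$. It equals $\infty$ if one of these is corrupted.

For $S\subseteq[n]$, let $\mathcal N(S)$ be the set of rows with a one in some column of $S$, and let $\mathcal N^c(S)$ be the set of remaining rows. Let $\mathcal F(\mathbf y)=\{i:y_i=\infty\}$. We write $\|v\|_0$ for the number of nonzero entries of $v$, and $v_T$ for $v$ with the entries outside $T$ set to zero. A *Bernoulli$(p)$ matrix* has independent 0-1 entries of mean $p$.

**Definition 1.** A signal is *$(d,k)$-type* if it has at most $d$ corruptions and at most $k$ nonzero finite entries. The matrix $M$ is *$(d,k)$-type identifiable* if $\mathbf x\mapsto M\mathbf x$ is injective on such signals. The least number of rows of such a 0-1 matrix is $m^*=m^*(n,d,k)$.

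**Definition 2.** $M$ is *$(d,e)$-disjunct* if $|\mathcal N(j)\setminus\mathcal N(S)|>e$ whenever $|S|\le d$ and $j\notin S$. The least number of rows of a $(d,0)$-disjunct matrix with $n$ columns is $D(n,d)$.

The function $D(n,d)$ is nondecreasing in $d$, and the identity matrix shows that $D(n,d)\le n$ and $m^*\le n$. It is classical [5, 10, 11] that $D(n,d)\le Cd^2\log n$ and that, for an absolute constant $c_0\in(0,1]$,

$$D(n,d)\ge \frac{c_0\,d^2\log n}{\log(d+1)}\ \text{ if } d^2\le n,\qquad D(n,d)\ge c_0n\ \text{ if } d^2>n. \tag{1}$$

To our knowledge the exact order of $D(n,d)$ is open. We also set

$$L=L(n,k)=\frac{k\log n}{\log(k+1)},$$

and note that $L\ge\max(k,\log n)$. Table 1 compares the bounds.

**Table 1.** Number of nonadaptive 0-1 measurements

| Signals | Decoder | Measurements |
|---|---|---|
| $d$ corruptions only | polynomial time | $D(n,d)=O(d^2\log n)$ [5] |
| $k$-sparse real | unrestricted | $\Theta(L)$ [4] |
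| $(d,k)$-type | polynomial time | $O(d\max(d,k)\log n)$ [6] |
| $(d,k)$-type | polynomial time | $O(d^2\log n+k\log(n/k))$ (Theorem 2) |
| $(d,k)$-type | unrestricted | $O(d^2\log n+L)$ (Theorem 1) |
| $(d,k)$-type, $d$ not exceptional | unrestricted | $\Theta(D(n,d)+L)$ (Corollary 1) |

Several statements below carry an integer $h\ge0$. It equals $0$ in the theorems of Section 3 and counts the errors in Section 4.

**Proposition 1.** *The following are equivalent.*

*(a) For any distinct $(d,k)$-type signals $\mathbf x,\mathbf z$, the vectors $M\mathbf x$ and $M\mathbf z$ differ in more than $2h$ positions.*

*(b) For every $S$ with $|S|\le d$ and every $v\in\mathbb R^n$ that vanishes on $S$ and has $1\le\|v\|_0\le2k$,*

$$Mv\ \text{ has more than } 2h \text{ nonzero entries in }\mathcal N^c(S). \tag{2}$$

*Either condition implies that $M$ is $(d,2h)$-disjunct.*

*Proof.* Assume (a). Write $v$ as a difference of two $k$-sparse vectors that vanish on $S$, and set both to $\infty$ on $S$. Their measurements differ exactly at the nonzero entries of $Mv$ in $\mathcal N^c(S)$. This gives (b).

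Assume (b). Taking $v=e_j$ shows that $M$ is $(d,2h)$-disjunct. Let $\mathbf x\neq\mathbf z$ have corruption sets $S$ and $S'$. If $S\ne S'$, we may assume there is $j\in S'\setminus S$, and the measurements differ on all of $\mathcal N(j)\setminus\mathcal N(S)$. If $S=S'$, apply (2) to the difference of the finite parts. $\square$

## 3. RECOVERY OF CORRUPTED SPARSE SIGNALS

We begin with the lower bound. It combines Proposition 1 with the usual counting argument, as in [4] and [6, Proposition 2].

**Proposition 2.** $m^*\ge\max\{D(n,d),\,2k,\,L/2\}$.

*Proof.* By Proposition 1, an identifiable matrix is $(d,0)$-disjunct and any $2k$ of its columns are linearly independent. This gives the first two bounds. The 0-1 signals with $k$ ones have distinct measurements in $\{0,\dots,k\}^m$, so $m\ge k\log(n/k)/\log(k+1)$. Adding $m\ge k\log k/\log(k+1)$ gives $2m\ge L$. $\square$

The main result is the following.

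**Theorem 1.** *Let $1\le d,k\le n/2$.*

*(a) If $m\ge2000\,(d^2\log n+L)$, then an $m\times n$ Bernoulli$(1/(d+1))$ matrix is $(d,k)$-type identifiable with probability at least $1-1/n$.*

*(b) For every integer $t$ with $1\le t\le\sqrt d$,*

$$m^*\le D(n,d+t)+\left\lceil 2000\left(\frac{d^2\log n}{t}+L\right)\right\rceil .$$

The proof rests on the fact that only vectors with very few nonzero entries need $d^2\log n$ rows to withstand the union bound over $S$. A vector with large support is detected by almost every surviving row. We quantify this by exposing one row at a time and using the Littlewood–Offord inequality. That method goes back to Komlós [12]; see [13] for a related argument on sparse kernel vectors of dense matrices.

**Lemma 1.** *Let $\xi_1,\dots,\xi_s$ be independent Bernoulli$(p)$ variables with $p\le1/2$, and let $w\in\mathbb R^s$ have no zero entry. Then $\Pr[\sum_jw_j\xi_j=0]\le(1+sp)^{-1/2}$.*

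*Proof.* Write $\xi_j=\eta_j\zeta_j$ with independent Bernoulli variables of means $2p$ and $1/2$, and let $K=\sum_j\eta_j$. Erdős [14] proved that at most $\binom K{\lfloor K/2\rfloor}$ subsets of $K$ nonzero reals have any given sum. Given $\eta$, the probability is therefore at most $2^{-K}\binom K{\lfloor K/2\rfloor}\le(K+1)^{-1/2}$. Moreover,

$$\mathbb E\frac1{K+1}=\int_0^1(1-2pz)^s\,dz\le\frac{1-e^{-2sp}}{2sp}\le\frac1{1+sp},$$

where the last step is equivalent to $\tanh(sp)\le sp$. Jensen's inequality completes the proof. $\square$

**Lemma 2.** *Let $A$ be an $r\times s$ Bernoulli$(p)$ matrix with $0<p\le1/2$ and $r\ge4(s+2h)$. The probability that some $v\in\mathbb R^s$ with no zero entry has $\|Av\|_0\le2h$ is at most $4^{s+2h}(1+sp)^{-r/8}$.*

*Proof.* Put $\ell=s+2h$ and $\rho=(1+sp)^{-1/2}$. For each subspace $V\subseteq\mathbb R^s$, fix a vector $w(V)$ with no zero entry, chosen inside $V$ whenever $V$ contains such a vector.

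Each string $\beta\in\{0,1\}^\ell$ defines a process. Start with $V=\mathbb R^s$ and read the rows $a_1,\dots,a_r$ in order. Call $a_i$ a *hit* if $\langle a_i,w(V)\rangle\ne0$. At the $j$th hit, replace $V$ by $V\cap a_i^\perp$ if $j\le\ell$ and $\beta_j=1$. In all other cases leave $V$ unchanged. Let $X_\beta$ be the number of hits.

Fix $\beta$. By Lemma 1, each row is a hit with probability at least $1-\rho$, conditionally on the earlier rows. Hence

$$\mathbb E(\rho/2)^{X_\beta}\le\big(\rho+(1-\rho)\rho/2\big)^r\le\rho^{r/2},$$

because $1+(1-\rho)/2\le e^{(1-\rho)/2}\le\rho^{-1/2}$. Markov's inequality gives $\Pr[X_\beta\le\ell]\le(2/\rho)^\ell\rho^{r/2}\le2^\ell\rho^{r/4}$.

Now suppose that $v$ as in the statement exists. Build $\beta$ while running the process, setting $\beta_j=1$ exactly when the $j$th hit is orthogonal to $v$. Then $v\in V$ throughout, and so $w(V)\in V$. Each hit with $\beta_j=1$ thus lowers $\dim V$, so there are at most $s-1$ such hits. There are at most $2h$ other hits. Padding the string with zeros, we obtain a $\beta$ with $X_\beta<\ell$. A union bound over the $2^\ell$ strings proves the lemma. $\square$

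From now on $M$ denotes an $m\times n$ Bernoulli$(p)$ matrix with $p=1/(d+1)$. There are at most $(n+1)^d\le n^{2d}$ sets $S$ with $|S|\le d$. For each of them, a row lies in $\mathcal N^c(S)$ with probability at least $(1-p)^d\ge1/e$. Hoeffding's inequality gives

$$\Pr\big[\,|\mathcal N^c(S)|<m/4\,\big]\le e^{-m/40}. \tag{3}$$

The set $\mathcal N^c(S)$ depends only on the columns in $S$, so it is independent of the other columns.

**Lemma 3.** *Let $1\le t\le\sqrt d$ be an integer, let $Q=d^2(\log n)/t+L+dh$, and let $m\ge2000\,Q$. With probability at least $1-1/n$, property (2) holds for all $|S|\le d$ and all $v$ that vanish on $S$ and have $t\le\|v\|_0\le2k$.*

*Proof.* We first show that, for $t\le s\le2k$,

$$\frac{(d+s)\log n+h}{\log(1+sp)}\le12\,Q. \tag{4}$$

If $s\le d+1$, then $\log(1+sp)\ge sp/2\ge t/(4d)$. The left side is then at most $(4d/t)(3d\log n+h)$.

If $d+1<s\le(d+1)^{3/2}$, then $\log(1+sp)\ge1/2$. The left side is at most $4(2d)^{3/2}\log n+2h\le12d^2(\log n)/t+2h$.

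If $s>(d+1)^{3/2}$, then $sp\ge s^{1/3}$, so $\log(1+sp)\ge\frac13\log(1+s)$. Since $s/\log(1+s)$ is increasing, the left side is at most $6s\log n/\log(1+s)+2h\le12L+2h$. This proves (4).

Let $r=\lceil m/4\rceil\ge500Q$, so that $r\ge4(2k+2h)$. Fix $S$ and condition on its columns. If $|\mathcal N^c(S)|\ge r$, apply Lemma 2 to the first $r$ rows of $\mathcal N^c(S)$ and to each possible support in $S^c$. With (3), the total failure probability is at most

$$n^{2d}e^{-m/40}+\sum_{s=t}^{2k}n^{2d+s}\,4^{s+2h}(1+sp)^{-r/8}.$$

The first term is at most $n^{-2}$, since $Q\ge d\log n$. By (4),

$$\tfrac r8\log(1+sp)\ge5\big((d+s)\log n+h\big)\ge(2d+3s+3)\log n+3h .$$

Also $4^{s+2h}\le n^{2s}e^{3h}$. So each of the at most $n$ summands is at most $n^{-3}$, and the total is at most $2n^{-2}\le1/n$. $\square$

*Proof of Theorem 1.* Part (a) follows from Proposition 1 and Lemma 3 with $t=1$ and $h=0$.

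For (b), stack an optimal $(d+t,0)$-disjunct matrix on a matrix satisfying the conclusion of Lemma 3 with $h=0$. The second block gives (2) when $\|v\|_0\ge t$. If $1\le\|v\|_0<t$, pick $j$ with $v_j\ne0$. Some row of the first block contains $j$ and avoids both $S$ and the rest of the support of $v$. That row lies in $\mathcal N^c(S)$ and measures $v_j\neq0$. Proposition 1 applies. $\square$

Part (b) lets us match the lower bound without knowing the order of $D(n,d)$.

**Corollary 1.** *Let $1\le d,k\le n/2$. The implied constants are absolute, except in (iv).*

*(i) If $k\ge d^2\log(d+1)$, then $m^*=\Theta(L)$.*

*(ii) Always, $c\,(D(n,d)+L)\le m^*\le C\,\big(D(n,d+\lceil\log(d+1)\rceil)+L\big)$.*

*(iii) For each $n$ there is a set $E_n$ of exceptional integers, with $O(\log(x+1))$ members in $[x,2x)$ for each integer $x\ge1$, such that for all $d\notin E_n$ and all $k$,*

$$m^*=\Theta\big(D(n,d)+L\big).$$

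*(iv) If $n\le(d+1)^a$ for a fixed $a$, then $m^*=\Theta(\min\{n,d^2+k\})$, with constants depending on $a$.*

*(v) If $d\to\infty$, $n\ge d^2$ and $k=o(d^2)$, then $D(n,d)\le m^*\le(1+o(1))\,D(n,d+\lfloor\sqrt d\rfloor)$.*

*Proof.* All lower bounds follow from Proposition 2 and (1).

(i) Here $k/\log(k+1)\ge d^2/3$, so Theorem 1(a) gives $m^*=O(L)$.

(ii) Choose $d_0$ such that $\lceil c_0^{-1}\log(d+1)\rceil\le\sqrt d$ for all $d\ge d_0$. If $d<d_0$, then $m^*=O(L)$ by Theorem 1(a). If $d^2>n$, then $m^*\le n=O(D(n,d))$. Otherwise use Theorem 1(b) with $t=\lceil\log(d+1)\rceil$, and note that $d^2(\log n)/t=O(D(n,d))$ by (1).

(iii) The cases $d<d_0$ and $d^2>n$ were settled in (ii). For the other $d$, put $\tau(d)=\lceil d^2\log n/D(n,d)\rceil$, which is at most $\sqrt d$ by (1). Let $E_n$ consist of those $d$ for which $D(n,d+\tau(d))>2D(n,d)$. For $d\notin E_n$, Theorem 1(b) with $t=\tau(d)$ gives $m^*=O(D(n,d)+L)$.

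To count $E_n\cap[x,2x)$ we may assume $x^2\le n$. Put $d$ in class $i\ge0$ if $2^i\le D(n,d)/D(n,x)<2^{i+1}$. By (1) and $D(n,d)\le Cd^2\log n$, only $O(\log(x+1))$ classes occur. Let $d$ be the smallest exceptional member of class $i$. Every member $d'$ of that class has $D(n,d')<2D(n,d)$, so $d'<d+\tau(d)$. The class therefore has at most

$$\tau(d)\le1+4c_0^{-1}2^{-i}\log(x+1)$$

exceptional members. Summing over the classes gives $O(\log(x+1))$.

(iv) The Kautz–Singleton construction [15] gives $D(n,2d)\le q^2$ if $q$ is prime, $q^b\ge n$ and $q>2d(b-1)$. Take $b=\lceil a\rceil$ and a prime $q\in(2db,4db]$. Apply Theorem 1(b) with $t=\lfloor\sqrt d\rfloor$. We have $d^2(\log n)/t\le2ad^2$ and $L\le a\max(d,k)$, so $m^*=O(d^2+k)$. Also $m^*\le n$.

(v) Take $t=\lfloor\sqrt d\rfloor$. Both $d^2(\log n)/t$ and $L$ are $o(d^2\log n/\log d)$, and hence $o(D(n,d))$ by (1). $\square$

We turn to efficient recovery. Algorithm 1 is the decoder of [6].

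---

**Algorithm 1** Recovery without errors [6]

**Input:** $\mathbf y,M$

1. Set $\hat S=\{j:\mathcal N(j)\subseteq\mathcal F(\mathbf y)\}$.
2. Let $A$ be the submatrix of $M$ with rows $\mathcal N^c(\hat S)$ and columns $\hat S^c$. Let $\mathbf y'$ be the corresponding part of $\mathbf y$.
3. Return $\hat S$ and a minimizer of $\|z\|_1$ subject to $Az=\mathbf y'$.

---

**Theorem 2.** *Let $1\le d,k\le n/2$ and $m\ge C\,(d^2\log n+k\log(n/k))$. With probability at least $1-1/n$, Algorithm 1 recovers every $(d,k)$-type signal from an $m\times n$ Bernoulli$(1/(d+1))$ matrix.*

Exact recovery of all $k$-sparse vectors by $\ell_1$-minimization needs $\Omega(k\log(n/k))$ rows, by [16, Theorem 10.11] and Proposition 2. So when $k\log(n/k)\ge d^2\log n$, no 0-1 matrix does better with Algorithm 1, up to a constant factor. For all $d^2\le n$, the loss is at most a factor $O(\log(d+1))$, by (1).

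At density $1/(d+1)$ the matrix is too dense for lossless expansion of $k$-sets when $k\gg d$. We prove a null space property directly, using a norm that treats a few large entries in $\ell_1$ and the rest in $\ell_2$. Such a splitting is familiar from the study of Rademacher sums [17]. The use of symmetrization and contraction to control $\ell_1$ norms is also standard; see for example [18].

**Lemma 4.** *Let $\kappa,n'\le n$ be positive integers and $1/\kappa\le p\le1/2$. Let $B$ be the difference of two independent $r\times n'$ Bernoulli$(p)$ matrices, where*

$$r\ge C\left(\kappa\log\frac{en}\kappa+\frac{\log n+h}p\right).$$

*Put $\gamma=\sqrt{p/\kappa}$. With probability at least $1-3e^{-cpr}$, for all $v\in\mathbb R^{n'}$, all $|T|\le\kappa$ and all $|H|\le h$,*

$$\|v_T\|_1\le\frac14\|v\|_1+\frac{64}{\gamma r}\Big(\|(Bv)_{H^c}\|_1-\|(Bv)_H\|_1\Big). \tag{5}$$

*Proof.* Let $b$ be a row of $B$. Its entries are independent, symmetric and in $\{0,\pm1\}$. Each is nonzero with probability $\theta=2p(1-p)\in[p,2p]$, and $1-\theta\ge(1-p)^2$. Put $\mu(v)=\mathbb E|\langle b,v\rangle|$. By Jensen's inequality, $\mu(v_J)\le\mu(v)$ for every $J$.

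Let $\Phi$ be the norm whose unit ball is the convex hull of

$$U_1=\{\pm e_j/p\}\quad\text{and}\quad U_2=\{u:\|u\|_0\le\kappa,\ \|u\|_\infty\le1,\ \sqrt p\,\|u\|_2\le1\}.$$

Then $\Phi(v)\le p\|v\|_1$ for all $v$, and $\Phi(w)\le\max\{\|w\|_\infty,\sqrt p\|w\|_2\}$ for $\kappa$-sparse $w$. Also $\gamma\|v\|_1\le\Phi(v)$ for all $v$, because $\gamma\|u\|_1\le1$ on $U_1\cup U_2$.

*Step 1: comparing $\Phi$ with $\mu$.* Let $v$ be $\kappa$-sparse, and let $J$ index its $\min(\lceil1/p\rceil,n')$ entries of largest magnitude. Considering the events that exactly one $b_j$ with $j\in J$ is nonzero, we get

$$\mu(v)\ge\mu(v_J)\ge\theta(1-\theta)^{|J|-1}\|v_J\|_1\ge p(1-p)^{2/p}\|v_J\|_1\ge\tfrac p{16}\|v_J\|_1 .$$

So $w=v-v_J$ satisfies $\|w\|_\infty\le p\|v_J\|_1\le16\mu(v)$.

Suppose that $\sqrt p\|w\|_2>\|w\|_\infty$. Put $X=\langle b,w\rangle$ and $\sigma^2=\mathbb EX^2=\theta\|w\|_2^2$. Then $\mathbb EX^4\le\|w\|_\infty^2\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\mu(w)\ge\sigma^3/(\mathbb EX^4)^{1/2}\ge\sigma/2$, so $\sqrt p\|w\|_2\le2\mu(v)$.

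In either case $\Phi(w)\le16\mu(v)$. Hence $\Phi(v)\le32\mu(v)$ for every $\kappa$-sparse $v$.

For general $v$, split the coordinates into blocks $T_0,T_1,\dots$ of size $\kappa$ (the last may be smaller), in order of decreasing magnitude. Since $p\kappa\ge1$, for $i\ge1$ we have $\Phi(v_{T_i})\le\sqrt{p\kappa}\,\|v_{T_i}\|_\infty\le\gamma\|v_{T_{i-1}}\|_1$. Therefore, for all $v$ and all $|T|\le\kappa$,

$$\Phi(v)\le32\mu(v)+\gamma\|v\|_1,\qquad\gamma\|v_T\|_1\le32\mu(v). \tag{6}$$

*Step 2: uniform concentration.* For each support of size $\min(\kappa,n')$, the vectors of $U_2$ on that support form a symmetric convex body. This body has a $\frac12$-net in its own norm with at most $5^\kappa$ points, and it lies in twice the convex hull of the net. Let $U_2'\subseteq U_2$ be the union of these nets and their negatives. Then $|U_2'|\le e^\Gamma$ with $\Gamma=4\kappa\log(en/\kappa)$, and

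$$\{v:\Phi(v)\le1\}\subseteq2\,\mathrm{conv}(U_1\cup U_2'). \tag{7}$$

Fix $\epsilon=10^{-4}$. For $C$ large enough, the hypothesis on $r$ gives

$$\Gamma\le\epsilon^2r,\qquad\log(2n)\le\epsilon^2pr,\qquad h/p\le\epsilon r,\qquad(2e^2)^h\tbinom rh\le e^{\epsilon r/4}.$$

Since $\cosh x\le1+x^2$ for $|x|\le1$,

$$\mathbb Ee^{\lambda\langle b,u\rangle}\le e^{2p\lambda^2\|u\|_2^2}\qquad\text{whenever }|\lambda|\,\|u\|_\infty\le1. \tag{8}$$

Let $Z=\sup_{\Phi(v)\le1}\big|\|Bv\|_1-r\mu(v)\big|$. Let $b_1,\dots,b_r$ be the rows of $B$, and let $\varepsilon_i$ be independent uniform signs. For convex increasing $F\ge0$, symmetrization [19, Lemma 2.3.1] and the contraction principle [20, Theorem 4.12] give, respectively,

$$\mathbb EF(Z)\le\mathbb EF\Big(2\sup_{\Phi(v)\le1}\Big|\sum_i\varepsilon_i|\langle b_i,v\rangle|\Big|\Big)\le\mathbb EF\Big(4\sup_{\Phi(v)\le1}\Big|\sum_i\varepsilon_i\langle b_i,v\rangle\Big|\Big).$$

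Put $g=\sum_i\varepsilon_ib_i$, which is a sum of $r$ independent copies of $b$. Let $Y_1$ and $Y_2$ be the maxima of $\langle g,u\rangle$ over $U_1$ and $U_2'$. By (7), the last supremum is at most $2\max(Y_1,Y_2)$. By (8) and Jensen's inequality,

$$\mathbb Ee^{\epsilon pY_1}\le2n\,e^{2\epsilon^2pr},\qquad\mathbb Ee^{\epsilon pY_2}\le\big(\mathbb Ee^{\epsilon Y_2}\big)^p\le e^{p(\Gamma+2\epsilon^2r)} .$$

Taking $F(x)=e^{\epsilon px/8}$ gives $\mathbb EF(Z)\le2e^{3\epsilon^2pr}$. Hence

$$\Pr[Z\ge32\epsilon r]\le2e^{-\epsilon^2pr}. \tag{9}$$

*Step 3: the rows in $H$.* For $u\in U_1$ we have $\|(Bu)_H\|_1\le h/p\le\epsilon r$. For $u\in U_2'$, the quantity $\max_{|H|\le h}\|(Bu)_H\|_1$ is the maximum of $2^h\binom rh$ signed sums of $h$ terms $\langle b_i,u\rangle$. By (8) with $\lambda=1$, the probability that it exceeds $\epsilon r$ for some $u\in U_2'$ is at most

$$e^\Gamma2^h\tbinom rhe^{2h}e^{-\epsilon r}\le e^{-\epsilon r/2}.$$

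Outside this event, (7) and convexity give $\|(Bv)_H\|_1\le2\epsilon r\,\Phi(v)$ for all $v$ and all $|H|\le h$.

*Step 4: conclusion.* With probability at least $1-3e^{-\epsilon^2pr}$, the bounds of Steps 2 and 3 both hold. Since $36\epsilon<1/256$, they combine with (6) to give

$$\frac{\|Bv\|_1-2\|(Bv)_H\|_1}r\ge\mu(v)-\frac{\Phi(v)}{256}\ge\frac{\mu(v)}2-\frac{\gamma\|v\|_1}{256}\ge\frac\gamma{64}\Big(\|v_T\|_1-\frac14\|v\|_1\Big).$$

This is (5). $\square$

Take $h=0$ and let $B$ consist of differences of disjoint pairs of rows of a Bernoulli$(p)$ matrix $A$, so that $\|Bv\|_1\le\|Av\|_1$. Lemma 4 then gives the robust null space property for $A$ with $O(\kappa\log(en/\kappa)+p^{-1}\log n)$ rows, for $1/\kappa\le p\le1/2$. This is the order conjectured by Abdalla [9, Conjecture 1]. We do not address the constant in that conjecture.

To apply Lemma 4 to $M$, set

$$p=\frac1{d+1},\qquad\kappa=\max(k,d+1),\qquad\gamma=\sqrt{p/\kappa},\qquad r=\lfloor m/8\rfloor. \tag{10}$$

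If $|\mathcal N^c(S)|\ge2r$, split the first $2r$ rows of $\mathcal N^c(S)$ into consecutive pairs. Let $B_S$ be the matrix of the $r$ differences, restricted to the columns in $S^c$.

**Lemma 5.** *Let $m\ge C\,(d^2\log n+k\log(n/k)+dh)$. With probability at least $1-1/n$, the matrix $B_S$ is defined and satisfies (5) for every $|S|\le d$. In that case $M$ is $(d,2h)$-disjunct.*

*Proof.* We have $\kappa\log(en/\kappa)=O(k\log(n/k)+d\log n)$, so $r$ meets the hypothesis of Lemma 4. Condition on the columns in $S$, and use (3) and Lemma 4. The total failure probability is at most $n^{2d}(e^{-m/40}+3e^{-cpr})$. This is at most $1/n$ for large $C$, because $pr\ge(C/32)\,d\log n$.

Let $j\notin S$. If $B_Se_j$ had at most $2h$ nonzero entries, some $H$ with $|H|\le h$ would contain at least half of them. These entries are $\pm1$, so (5) with $v=e_j$ and $T=\{j\}$ would give $1\le1/4$. Hence more than $2h$ of the disjoint pairs contain a row of $\mathcal N(j)\setminus\mathcal N(S)$. $\square$

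*Proof of Theorem 2.* Assume the conclusion of Lemma 5 with $h=0$. Let the signal have corruption set $S$ and finite part $x^\circ$, with support $T$. Disjunctness gives $\hat S=S$. Any other feasible point in step 3 is $x^\circ+v$ with $v\ne0$ and $B_Sv=0$. By (5),

$$\|x^\circ+v\|_1\ge\|x^\circ\|_1+\|v\|_1-2\|v_T\|_1\ge\|x^\circ\|_1+\tfrac12\|v\|_1 .$$

So $x^\circ$ is the unique minimizer. $\square$

## 4. ERRONEOUS MEASUREMENTS

Suppose now that up to $h$ entries of $M\mathbf x$, at unknown positions, are replaced by arbitrary elements of $\mathbb R\cup\{\infty\}$. This includes the errors of [6], which turn a finite measurement into an infinite one or conversely. It also allows one finite value to be replaced by another. For the narrower model, [6, Theorem 4] uses

$$O\big(\max(d,k)\,(d\log n+h\log\max(d,k)+h\log\log n)\big)$$

measurements. Let $m_h^*$ be the least number of 0-1 measurements that determine every $(d,k)$-type signal despite $h$ arbitrary errors.

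**Theorem 3.** *For $1\le d,k\le n/2$ and $h\ge0$,*

$$\max\{D(n,d),\ L/2,\ (d+1)(2h+1)\}\le m_h^*\le\big\lceil2000\,(d^2\log n+L+dh)\big\rceil .$$

*In particular, $m_h^*=\Theta(L+dh)$ whenever $L+dh\ge d^2\log n$.*

*Proof.* Recovery despite $h$ errors is equivalent to condition (a) of Proposition 1. The upper bound is therefore Lemma 3 with $t=1$. The first two lower bounds come from Proposition 2. For the third, fix any $d+1$ columns. By $(d,2h)$-disjunctness, each has at least $2h+1$ rows that avoid the other $d$. These $d+1$ sets of rows are disjoint. $\square$

Algorithm 2 corrects the errors in polynomial time, with the parameters in (10). Its first step is the standard threshold rule for disjunct matrices [5]. Its last step is the penalized program commonly used for grossly corrupted measurements; see for example [21].

---

**Algorithm 2** Recovery with at most $h$ errors

**Input:** $\mathbf y,M,d,k,h$

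1. Set $\hat S=\{j:|\mathcal N(j)\setminus\mathcal F(\mathbf y)|\le h\}$.
2. Replace each infinite entry of $\mathbf y$ by $0$. Let $w\in\mathbb R^r$ list the differences of $\mathbf y$ over the row pairs that define $B_{\hat S}$.
3. Return $\hat S$ and a minimizer $\hat x$ of $\|z\|_1+\Lambda\|B_{\hat S}z-w\|_1$, where $\Lambda=128/(\gamma r)$.

---

The guarantee also covers noise and signals that are only approximately sparse. Let $\sigma_k(x)$ be the $\ell_1$ distance from $x$ to the set of $k$-sparse vectors.

**Theorem 4.** *Let $1\le d,k\le n/2$ and $m\ge C\,(d^2\log n+k\log(n/k)+dh)$. With probability at least $1-1/n$, an $m\times n$ Bernoulli$(1/(d+1))$ matrix has the following property.*

*Let $\mathbf x$ be any signal with corruption set $S$, $|S|\le d$, and finite part $x^\circ$. Let $\nu\in\mathbb R^m$, and let $\mathbf y$ agree with $M\mathbf x+\nu$ outside at most $h$ positions. Then Algorithm 2 returns $\hat S=S$ and*

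$$\|\hat x-x^\circ\|_1\le4\,\sigma_k(x^\circ)+4\Lambda\|\nu\|_1 .$$

*In particular, every $(d,k)$-type signal is recovered exactly when $\nu=0$.*

*Proof.* Assume the conclusion of Lemma 5. If $j\in S$, at most $h$ rows of $\mathcal N(j)$ report a finite value. If $j\notin S$, more than $2h$ rows of $\mathcal N(j)$ have a finite true value, so more than $h$ report one. Hence $\hat S=S$.

Write $B=B_S$, $f=w-Bx^\circ$ and $v=\hat x-x^\circ$. Let $H$ be the set of pairs containing an erroneous position. Then $|H|\le h$ and $\|f_{H^c}\|_1\le\|\nu\|_1$. Let $T$ index $k$ entries of $x^\circ$ of largest magnitude, and put $\Delta=\|(Bv)_{H^c}\|_1-\|(Bv)_H\|_1$. The triangle inequality gives

$$\|x^\circ+v\|_1-\|x^\circ\|_1\ge\|v\|_1-2\|v_T\|_1-2\sigma_k(x^\circ),$$

$$\|Bv-f\|_1-\|f\|_1\ge\Delta-2\|\nu\|_1 .$$

Since $\hat x$ is a minimizer, the first left side plus $\Lambda$ times the second is at most $0$. Thus

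$$\|v\|_1-2\|v_T\|_1+\Lambda\Delta\le2\sigma_k(x^\circ)+2\Lambda\|\nu\|_1 .$$

By (5), $2\|v_T\|_1\le\frac12\|v\|_1+\Lambda\Delta$. The left side is therefore at least $\frac12\|v\|_1$, which proves the bound. $\square$

## 5. CONCLUSION

For $1\le d,k\le n/2$, failures and sparse delays can be recovered together with a number of 0-1 measurements that is additive in $d^2\log n$ and the cost of sparse recovery. Outside a sparse set of values of $d$, the optimal number has order $D(n,d)+k\log n/\log(k+1)$, so the only remaining unknown is the classical group testing function. A bound $D(n,2d)=O(D(n,d))$ would remove the exceptional set, by Corollary 1(ii). We leave open explicit constructions with these numbers of rows, and a polynomial-time decoder at the count of Theorem 1. The constants were not optimized.
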